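# SAM ends far from home: un-normalized SAM can sharpen the random quadratic regression model

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwala and Dauphin showed that, in a random quadratic regression model, the first step of sharpness aware minimization (SAM) shrinks the singular values of the Jacobian on average. They also showed that SAM lowers the edge of stability. We prove that neither result can be strengthened to a guarantee that SAM ends flatter than gradient descent. We study full-batch, un-normalized SAM on the Gaussian version of their model, with $D$ outputs and $P\to\infty$ parameters.

For $2\le D=o(P)$ we solve the dynamics. At large radius $\rho$ and small enough learning rate $\eta$, SAM reaches zero loss with one kernel eigenvalue of order $1/\rho$. All the others are asymptotic to $\kappa\rho$, for a constant $\kappa$ that we determine, while gradient descent ends at bounded sharpness. Over all constant radii, the sharpest stable minimum that SAM reaches has eigenvalue asymptotic to $(2\kappa/\eta)^{1/3}$ as $\eta\to0$. For $D/P\to\gamma\in(0,1)$, every positive radius that is stable at initialization ends strictly sharper than gradient descent, provided the initial residual is small enough.

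## 1 Introduction

SAM (Foret et al., 2021) evaluates the gradient after a step uphill, with the aim of steering training towards low curvature. Much of its theory concerns trajectories that are already close to a minimum. Agarwala and Dauphin (2023) argued that the rest of the trajectory matters too, and made the case in a quadratic regression model with random coefficients.

They proved two results for full-batch training. The first is that, averaged over the model and to leading order, one SAM step decreases the singular values of the Jacobian. The second is that a zero-loss point with top eigenvalue $\lambda_{\max}$ loses stability when the *SAM normalized eigenvalue* $\eta\lambda_{\max}(1+\rho\lambda_{\max})$ crosses $2$. This is the SAM edge of stability (EOS).

It is natural to hope that the one-step gains add up, so that SAM ends flatter than gradient descent (GD) even below the edge. Agarwala and Dauphin reported some numerical runs in which it did not. We will show that the failure can be systematic and arbitrarily large. SAM flattens the kernel along the residual, but it moves the parameters a long way to do so, and this displacement sharpens every other direction.

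### 1.1 Related work

The model is due to Agarwala et al. (2023), who wrote its one-output dynamics in the spectral coordinates that we use. For random models with many outputs, the sharpening theorems of that paper, of Agarwala and Dauphin (2023) and of Agarwala and Pennington (2024) concern time derivatives or first steps at initialization. Montanari and Subag (2023) analyze other algorithms for Gaussian systems of equations, where the variance of the Jacobian likewise depends on the parameter norm.

Near minima and under spectral gap conditions, normalized SAM drifts so as to reduce the top eigenvalue (Bartlett et al., 2023; Wen et al., 2023). Later stability analyses give thresholds or upper bounds for the sharpness that decrease with the radius (Long and Bartlett, 2024; Deng and Pang, 2026).

Known failures of SAM include attraction to saddles (Kim et al., 2023; Compagnoni et al., 2023). The un-normalized version can also diverge, or stop drifting near minima (Dai et al., 2023). Our runs are of a different kind: they converge exponentially to a global minimum, and that minimum is sharp.

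Andriushchenko and Flammarion (2022) showed that SAM multiplies the weights of a diagonal linear network by a shrinking exponential factor. The Gaussian factor in our solution is an analogue of theirs. Matveev et al. (2025) study a conflict between norm and sharpness for GD with large steps.

### 1.2 Our contributions

All results concern full-batch, un-normalized SAM on the Gaussian model, with $P\to\infty$ taken first. For $2\le D=o(P)$ we show:

- The kernel is described by two numbers, which follow a deterministic recursion (Theorem 2.1).
- For large radius and small enough learning rate, the final sharpness grows linearly in $\rho$ (Theorem 2.2).
- At small $\eta$, SAM can converge arbitrarily close to its EOS, with sharpness of order $\eta^{-1/3}$, while GD stays bounded. This exponent and its constant are optimal among stable minima (Theorem 2.3).
- At equal residual, no schedule of learning rates and radii that avoids two kinds of sign reversal beats gradient flow on the $D-1$ transverse eigenvalues (Theorem 2.4).

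For $D$ proportional to $P$, with $D<P$, we show:

- For each positive radius that is stable at initialization, and small enough initial residual, SAM ends sharper than GD by an explicit amount (Theorem 2.5).

To our knowledge, no earlier result determines the sharpness at which full-batch SAM ends in this model.

## 2 Quadratic regression model

### 2.1 Basic model

For $\theta\in\mathbb R^P$, the residual, Jacobian and neural tangent kernel (NTK) are
$$z(\theta)=z_0+G\theta+\tfrac12Q(\theta,\theta)\in\mathbb R^D,\qquad J(\theta)=G+Q(\theta,\cdot),\qquad K=JJ^\top .$$
The loss is $\mathcal L=\frac12\|z\|^2$. We write $\lambda_{\max}=\|K\|$, which at zero loss is also the top Hessian eigenvalue.

The entries of $G$ are $N(0,1/P)$. Each $Q_\alpha$ is symmetric, with $N(0,1/P)$ entries above the diagonal and $N(0,2/P)$ entries on it. All these entries are independent. The vector $z_0$ is deterministic, with norm $\zeta>0$. A model in which $Q$ has variance $1$ and $G$ has variance $\sigma_J^2$ reduces to this one: multiply $\eta$ and $\rho$ by $P\sigma_J^2$, and divide $z_0$ by $\sigma_J^2\sqrt P$.

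Starting from $\theta_0=0$, un-normalized SAM is
$$\theta_t^+=\theta_t+\rho\nabla\mathcal L(\theta_t),\qquad \theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t^+).\tag{1}$$
GD is the case $\rho=0$. A *schedule* is a deterministic sequence $\eta_t>0$, $\rho_t\ge0$. "With high probability" (whp) means with probability tending to $1$ as $P\to\infty$, with $\zeta$ and the hyperparameters fixed.

### 2.2 Wide model theory

Throughout this subsection, $2\le D=o(P)$. Fixed $D$ is allowed.

#### 2.2.1 Eigenvalue dynamics along the trajectory

Let $\langle\cdot\rangle$ be the average over $q\in[-2,2]$ under the semicircle law $\mu$, whose density is $\sqrt{4-q^2}/(2\pi)$. To a function $x(q)$ we attach a reduced residual and Jacobian,
$$r(x)=\zeta-\langle x+\tfrac12qx^2\rangle,\qquad j=1+qx .$$
Run SAM on $\frac12r^2$ in $L^2(\mu)$ from $x_0=0$. Set
$$b_t=\rho_tr_t,\qquad r_t^+=r_t+b_t\langle j_t^2\rangle-\tfrac12b_t^2\langle qj_t^2\rangle,\qquad h_t=\eta_tr_t^+ .$$
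Here $r_t^+$ is the residual after the ascent step. The updates are
$$x_{t+1}=x_t+h_t(1-b_tq)j_t,\qquad j_{t+1}=f_tj_t,\qquad f_t(q)=1+h_tq(1-b_tq).\tag{2}$$
This recursion describes the random model (proof in Appendix A.2).

**Theorem 2.1.** *Fix a schedule and a time $t$, and let $e=z_0/\zeta$. Up to errors whose Euclidean or operator norm tends to zero in probability,*
$$z(\theta_t)=r_te,\qquad \|\theta_t\|^2=\langle x_t^2\rangle,\qquad K(\theta_t)=\lambda_t^\parallel\, ee^\top+\lambda_t^\perp(I-ee^\top),$$
*where $\lambda_t^\parallel=\langle j_t^2\rangle$ and $\lambda_t^\perp=1+\langle x_t^2\rangle$.*

The one-step shrinkage of Agarwala and Dauphin appears here as $\langle f_0\rangle=1-h_0b_0$. The transverse eigenvalue $\lambda^\perp$, which has multiplicity $D-1$, instead records the distance travelled.

#### 2.2.2 Eigenvalues at convergence

Define
$$R(a)=\zeta-\frac1{\sqrt\pi}\int_0^ae^{y^2}dy .$$
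Let $v(\sigma)$ be the concave solution, positive for $\sigma>0$, of
$$v'=R\big(\sigma/\sqrt{2v}\big),\qquad v(0)=0,\tag{3}$$
stopped at the first point $\sigma_*$ where $v'=0$. Its existence and uniqueness are part of the proof. With $v_*=v(\sigma_*)$, put
$$\kappa=\frac1\pi\int_{\mathbb R}\Big(\frac{e^{\sigma_*y-v_*y^2}-1}{y}\Big)^2dy,\qquad \kappa'=\frac1\pi\int_{\mathbb R}e^{2\sigma_*y-2v_*y^2}dy .\tag{4}$$
These constants depend only on $\zeta$. Our main result is the following (proof in Appendices A.3 and A.4).

**Theorem 2.2.** *For every $\zeta>0$ there is $\delta>0$ with the following property. For constant $\eta,\rho$ with $\eta(1+\rho)^2\le\delta$, we have $r_t\to0$, and $\lambda_t^\parallel,\lambda_t^\perp$ have positive limits $\Lambda_\parallel,\Lambda_\perp$. Moreover:*

**Convergence.** *If $\eta\Lambda_\perp(1+\rho\Lambda_\perp)<2$, then whp SAM converges exponentially to a zero-loss point. The NTK there has one eigenvalue $\Lambda_\parallel+o(1)$ and $D-1$ eigenvalues $\Lambda_\perp+o(1)$.*

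**Gradient descent.** *If $\rho=0$, that condition holds and $\Lambda_\perp\le\Lambda_\parallel\le1+4\zeta$.*

**Large radius.** *As $\rho\to\infty$, uniformly over $0<\eta\le\delta(1+\rho)^{-2}$,*
$$\Lambda_\perp/\rho\to\kappa\ge(\sqrt2-1)\zeta^2,\qquad \rho\,\Lambda_\parallel\to\kappa' .$$

Thus the ratio between the final sharpness of SAM and that of GD is unbounded, for the same model, initialization and learning rate. The same holds for the Hessian trace. Two outputs suffice, and the initial loss can take any positive value.

#### 2.2.3 Climbing to the edge of stability

The final sharpness grows with $\rho$ while the EOS falls. They meet at
$$\rho_c=\Big(\frac2{\kappa^2\eta}\Big)^{1/3},\qquad \lambda_c=\kappa\rho_c=\Big(\frac{2\kappa}\eta\Big)^{1/3}.$$
The next theorem makes this precise (proof in Appendix B.1).

**Theorem 2.3.** *Fix $\zeta,\tau,\epsilon>0$. The following hold for all sufficiently small $\eta$.*

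**Attainment.** *Let $\rho=\tau\rho_c$. At each sufficiently large fixed time, whp*
$$\|z\|\le\epsilon,\qquad |\lambda_{\max}/\lambda_c-\tau|\le\epsilon,\qquad |\eta\lambda_{\max}(1+\rho\lambda_{\max})-2\tau^3|\le\epsilon .$$
*If $\tau<1$, then whp SAM converges to a zero-loss point that satisfies these bounds.*

**Optimality.** *For each fixed $\rho\ge0$, whp the following holds. If SAM converges to a zero-loss point with $\eta\lambda_{\max}(1+\rho\lambda_{\max})\le2$, then $\lambda_{\max}\le(1+\epsilon)\lambda_c$.*

Taking $\tau$ near $1$ brings the limit arbitrarily close to the SAM EOS. Yet the SAM normalized eigenvalue is only $O(\eta^{2/3})$ at initialization and at the minimum found by GD. The climb to the edge is caused by SAM itself. For $\tau>1$ the trajectory passes the edge, and we make no claim about whether it converges.

#### 2.2.4 A lower bound for schedules

Agarwala and Dauphin suggest radius schedules as a way to improve SAM. In the wide model, schedules face a general obstruction.

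Gradient flow in the reduced model moves along the curve $\bar x_s=(e^{sq}-1)/q$. The map $s\mapsto r(\bar x_s)$ is a decreasing bijection of $\mathbb R$.

Call step $t$ *regular* if $r_tr_t^+\ge0$ and $f_t>0$ on $[-2,2]$. That is, the ascent step does not reverse the residual, and the update does not reverse any component of $j$. Every step in Theorem 2.2 is regular. We have the following (proof in Appendix B.2).

**Theorem 2.4.** *For every schedule and time, $\lambda_t^\parallel\lambda_t^\perp\ge1/4$. If all steps before $t$ are regular and $r(\bar x_s)=r_t$, then*
$$\lambda_t^\parallel\le\langle e^{2sq}\rangle,\qquad \lambda_t^\perp\ge1+\langle\bar x_s^2\rangle+\big\langle e^{-sq}(x_t-\bar x_s)^2\big\rangle .$$

Here $\langle e^{2sq}\rangle$ and $1+\langle\bar x_s^2\rangle$ are the two eigenvalues on the gradient flow curve. Any regular departure from that curve therefore raises $D-1$ of the $D$ eigenvalues. The constant $1/4$ is nearly attained by SAM, since $\kappa\kappa'\to2(\sqrt2-1)/\pi\approx0.264$ as $\zeta\to0$.

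### 2.3 Proportional theory

The quadratic model experiments of Agarwala and Dauphin use $D/P=1/2$. At such aspect ratios, even an arbitrarily small radius can raise the top eigenvalue.

Let $D/P\to\gamma\in(0,1)$. The spectrum of $GG^\top$ tends to the Marchenko–Pastur law $\nu$, and its extreme eigenvalues tend to $\lambda_\pm=(1\pm\sqrt\gamma)^2$ (Bai and Silverstein, 2010). Define
$$\Psi(\rho)=\iint\frac1{\lambda'}\Big(\frac{\lambda}{1+\rho\lambda'}+\frac{\lambda'}{1+\rho\lambda}-\eta\lambda\lambda'\Big)^{-2}d\nu(\lambda)\,d\nu(\lambda').\tag{5}$$
The following is proved in Appendix C.

**Theorem 2.5.** *Fix $\gamma\in(0,1)$ and $\eta,\rho>0$ with $\eta\lambda_+(1+\rho\lambda_+)<2$. Then $\Psi(\rho)>\Psi(0)$. There are $\zeta_0,C>0$ such that, for each fixed $\zeta\le\zeta_0$, whp both SAM and GD converge to zero loss and their limits satisfy*
$$\Big|\lambda_{\max}^{\rm SAM}-\lambda_{\max}^{\rm GD}-(1-\gamma)\lambda_+\big(\Psi(\rho)-\Psi(0)\big)\zeta^4\Big|\le C\zeta^5 .$$

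The gap is small for small $\zeta$, but it is positive and does not vanish as the dimension grows.

## 3 Discussion

### 3.1 Why the one-step gains do not add up

The mean change of $J$ in the one-step theorem has rank one. The term that averages to zero over $Q$ has full rank, and it adds a variance proportional to $\|\theta\|^2$ to the entries of $J$.

In the wide model, flattening turns the residual into the *bottom* eigenvector of the NTK, so further flattening is spent on the wrong mode. In the setting of Theorem 2.5, the low-rank part is too weak to move the top eigenvalue, and only the added variance counts.

### 3.2 What the edge of stability guarantees

Our results leave the stability theorem of Agarwala and Dauphin intact. They show that it must be read as a ceiling on sharpness. Raising $\rho$ lowers the ceiling, but the sharpness actually reached can rise until it meets the ceiling.

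## 4 Future work

The unbounded separation needs a large radius and a wide model, whose initial NTK is close to the identity. Theorem 2.5 allows small radii and a spread spectrum, but needs a small residual. Joining these regimes is open, as is quantifying how large $P$ must be. We have not treated minibatches, normalized SAM or trained neural networks.

## A Wide model

Write $Q[u]=\sum_\alpha u_\alpha Q_\alpha$ and $\|Q\|=\sup_{\|u\|=1}\|Q[u]\|$. For unit vectors $u,v,w$, the Gaussian variable $v^\top Q[u]w$ has variance at most $2/P$. A union bound over nets shows that, for $D\le P$, whp $\|Q\|$ and $\|G\|$ are at most an absolute constant $C_0$. We work on this event. On bounded sets, $z$, $J$, $K$ and $\nabla\mathcal L$ then have dimension-free Lipschitz constants.

### A.1 Local convergence

We need a dimension-free form of the convergent case of Agarwala and Dauphin's stability theorem.

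**Lemma A.1.** *Suppose the spectrum of $K(\theta_T)$ lies in $[a,b]$, where $a>0$ and $\eta b(1+\rho b)<2$. There are $\epsilon_0,c,C>0$, depending only on $a,b,\eta,\rho,C_0$, such that if $\|z(\theta_T)\|\le\epsilon_0$, then the iterates converge and*
$$\|z(\theta_{T+t})\|\le e^{-ct}\|z(\theta_T)\|,\qquad\|\theta_{T+t}-\theta_\infty\|\le Ce^{-ct}\|z(\theta_T)\| .$$

*Proof.* Choose a ball of dimension-free radius about $\theta_T$ on which $\|I-\eta K(I+\rho K)\|\le1-2c$. For $\theta_t$ in this ball with $\|z_t\|\le1$, expanding (1) gives
$$\begin{aligned}z(\theta_t^+)&=(I+\rho K_t)z_t+O(\|z_t\|^2),\\ \theta_{t+1}-\theta_t&=-\eta J_t^\top(I+\rho K_t)z_t+O(\|z_t\|^2),\\ z_{t+1}&=\big(I-\eta K_t(I+\rho K_t)\big)z_t+O(\|z_t\|^2).\end{aligned}\tag{6}$$
For small $\epsilon_0$, the residual contracts by a factor $1-c$ while the iterates stay in the ball. The steps then have total length $O(\epsilon_0)$, so by induction the iterates never leave it. ∎

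### A.2 Proof of Theorem 2.1

Rotate the output space so that $e=e_1$. Let $g$ be minus the first row of $G$, and let $A=-Q_1$. By Wigner's theorem and the independence of $g$ and $A$, we have $g^\top p(A)g\to\langle p\rangle$ in probability for every polynomial $p$.

Fix a polynomial $x$ and put $\hat\theta=x(A)g$. Then $\|\hat\theta\|^2\to\langle x^2\rangle$, and the first coordinate of $z(\hat\theta)$ tends to $r(x)$. The first row of $J(\hat\theta)$ is $-j(A)g$, whose squared norm tends to $\langle j^2\rangle$.

The other outputs are independent of $(g,A)$. Given $(g,A)$, their residuals are centered with variance $O(1/P)$, so their total squared norm tends to zero. Their Jacobian rows are independent centered Gaussians with covariance
$$\big((1+\|\hat\theta\|^2)I+\hat\theta\hat\theta^\top\big)/P .$$
Since $D/P\to0$, their Gram matrix is $(1+\|\hat\theta\|^2)I+o(1)$ in operator norm. Their inner products with the first row form a vector of squared norm $O(D/P)$ in probability.

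This proves the stated formulas at $\hat\theta$, and also gives $\nabla\mathcal L(\hat\theta)=-r(x)j(A)g+o(1)$. Apply this identity and the Lipschitz bounds to both halves of (1). Induction gives $\theta_t=x_t(A)g+o(1)$, which completes the proof. ∎

### A.3 Proof of Theorem 2.2: convergence and gradient descent

In this subsection and the next, $C$ and $c$ depend only on $\zeta$.

**Lemma A.2.** *If $\delta$ is small and $\eta(1+\rho)^2\le\delta$, then for all $t$ we have $0<r_{t+1}<r_t$ and $f_t\ge\frac12$ on $[-2,2]$. Moreover,*
$$\frac1{4(1+\rho\zeta)}\le\lambda_t^\parallel\le1+4\zeta,\qquad \eta r_t\le h_t\le C\eta(1+\rho)r_t,\qquad r_t-r_{t+1}\ge\tfrac14h_t\lambda_t^\parallel .$$

*Proof.* Assume the claims at all earlier times. Drop the index $t$ and write $\lambda=\langle j^2\rangle$.

For $q\in[0,2]$, each earlier factor satisfies $0<f_i(-q)\le\min(1,f_i(q))$. The same therefore holds for $j$. Since $x+\frac12qx^2=(j^2-1)/(2q)$,
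$$\zeta-r=\int_0^2\frac{j(q)^2-j(-q)^2}{2q}\,d\mu(q)\ge\frac{\lambda-1}4 .\tag{7}$$
Thus $\lambda\le1+4\zeta$. On $[0,1/(1+\rho\zeta)]$ all earlier factors are at least $1$ and the density exceeds $1/4$. This gives the lower bound on $\lambda$. Pairing $q$ with $-q$ also gives
$$0\le\langle q^3j^2\rangle\le4\langle qj^2\rangle .\tag{8}$$

The key estimate is
$$b\langle qj^2\rangle\le\lambda/2 .\tag{9}$$
To prove it, assume $b>0$. For $1/(2b)<q\le2$, consider the mirror point $q'=1/b-q$. We have $|q'|\le q$, so the density at $q'$ is at least the density at $q$. For $i<t$ we have $b_i\ge b$, and hence
$$f_i(q')-f_i(q)=h_i(q-q')(b_i/b-1)\ge0 .$$
So $j(q')\ge j(q)>0$. Every positive contribution to $\langle(q-\frac1{2b})j^2\rangle$ is therefore offset by its mirror image, which proves (9).

By (8) and (9), $r\le r^+\le r(1+\rho\lambda)$. This gives the bounds on $h$, and so $h(1+5b)\le C\delta\le\frac14$. In particular $|f_t-1|\le2h(1+2b)\le\frac12$.

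Finally,
$$r_t-r_{t+1}=h\langle(1-bq)j^2\rangle+\tfrac12h^2\langle q(1-bq)^2j^2\rangle .$$
By (8) and (9), the first average lies in $[\lambda/2,\lambda]$ and the second has absolute value at most $(2+10b)\lambda$. Hence
$$\tfrac14h\lambda\le r_t-r_{t+1}\le\tfrac54h\lambda\le C\delta r_t<r_t .$$
This closes the induction. ∎

The lemma shows that $r_t\to0$ geometrically and that
$$\sum_th_t\le16\zeta(1+\rho\zeta).\tag{10}$$
Since $0<j_t\le\exp(2\sum_i h_i)$, (2) shows that $x_t$ and $j_t$ converge uniformly. So $\Lambda_\parallel$ and $\Lambda_\perp$ exist and are positive. They are bounded, uniformly in $\eta$, when $\rho$ is bounded. Shrink $\delta$ so that $\eta\lambda(1+\rho\lambda)<2$ for all $0\le\lambda\le1+4\zeta$.

**Convergence.** Under the stated condition, both limits lie in the interior of an interval $[a,b]$ allowed by Lemma A.1. Given a small $\epsilon$, choose $T$ so that $r_T<\epsilon$ and both eigenvalues are within $\epsilon$ of their limits. By Theorem 2.1, whp Lemma A.1 applies at time $T$. SAM then converges exponentially, and $K$ changes by a further $O(\epsilon)$. Let $\epsilon\to0$.

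**Gradient descent.** For $\rho=0$, the polynomials $j_t=\prod_{i<t}(1+h_iq)$ and $x_t$ have nonnegative coefficients. The semicircle moments satisfy $\langle q^{n+2}\rangle\ge\langle q^n\rangle\ge0$. Therefore
$$\lambda_t^\parallel=1+2\langle qx_t\rangle+\langle q^2x_t^2\rangle\ge\lambda_t^\perp ,$$
and Lemma A.2 bounds the left side by $1+4\zeta$. ∎

### A.4 Proof of Theorem 2.2: large radius

Take any sequence with $\rho\to\infty$ and $\eta(1+\rho)^2\le\delta$. Put
$$k_t=h_t/\rho,\qquad\sigma_t=\sum_{i<t}k_i,\qquad v_t=\sum_{i<t}k_ir_i,\qquad \tilde j_t(y)=j_t(y/\rho),$$
where $t=\infty$ is allowed in the last three. By Lemma A.2 and (10), $\sup_tk_t\le C\eta\to0$ and $\sigma_\infty\le C$.

**Gaussian shape.** We have $\tilde j_t(y)=\prod_{i<t}\big(1+k_iy(1-r_iy)\big)$. Uniformly in $t$, this gives:

- $0<\tilde j_t(y)\le e^{\sigma_ty-v_ty^2}$ for $|y|\le2\rho$;
- $\tilde j_t(y)\,e^{-\sigma_ty+v_ty^2}\to1$ for each fixed $y$;
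- $|\tilde j_t(y)-1|\le C|y|$ for $|y|\le1$.

Suppose that $(\sigma_t,v_t)\to(\sigma,v)$ with $v>0$ along some choice of times. The semicircle density is at most $1/\pi$, with equality at $0$. Dominated convergence in (7) gives
$$r_t\to\zeta-\frac1\pi\int_0^\infty e^{-2vy^2}\frac{\sinh2\sigma y}{y}\,dy=R\big(\sigma/\sqrt{2v}\big).\tag{11}$$
The equality follows by differentiating in $\sigma$. In the same way, $\lambda_t^\perp/\rho$ and $\rho\lambda_t^\parallel$ tend to the integrals in (4), evaluated at $(\sigma,v)$. It remains to identify the limit of $(\sigma_\infty,v_\infty)$.

**The limit is not degenerate.** For $0\le y\le2\rho$, the ratio $f_i(-y/\rho)/f_i(y/\rho)$ is positive and lies in $[1-4k_iy,1]$, because $f_i\ge\frac12$. Hence
$$\tilde j_t(y)^2-\tilde j_t(-y)^2\le8\sigma_ty\,\tilde j_t(y)^2 .$$
With $a_t=\sigma_t/\sqrt{2v_t}$, (7) now gives $\zeta-r_t\le4\pi^{-1/2}a_te^{a_t^2}$.

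At the first time with $r_t\le\zeta/2$, it follows that $a_t\ge c$. At that time $v_t\ge\zeta\sigma_t/2$, so $\sigma_t\ge\zeta a_t^2$. Thus $v_\infty$ is bounded away from zero.

**The limit solves (3).** Interpolate the points $(\sigma_t,v_t)$ linearly, and extend by a constant beyond $\sigma_\infty$. The slopes are the $r_t$, so these functions are concave, nondecreasing and $\zeta$-Lipschitz. Along a subsequence they converge uniformly to some $v$, and $\sigma_\infty\to\sigma_*$.

Since $v(\sigma_*)>0$, concavity gives $v(\sigma)\ge c\sigma$ on $[0,\sigma_*]$. By (11), the slopes converge to $R(\sigma/\sqrt{2v(\sigma)})$ on $(0,\sigma_*)$, so $v$ solves (3). Taking $t=\infty$ in (11) shows that $v'(\sigma_*)=0$. Concavity makes $\sigma/\sqrt{2v(\sigma)}$ strictly increasing, so this is the first zero.

In the region $v\ge c\sigma$, $\sigma\le C$, the right side of (3) is Lipschitz in $v$ with constant $C\sigma^{-1/2}$, which is integrable. By Gronwall's inequality, two positive concave solutions agree, and so they stop at the same point. The limit is therefore independent of the sequence. This proves both asymptotic formulas.

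**The bound on $\kappa$.** Put $w=\sqrt{2v}$ and $a=\sigma/w$. Equation (3) reads
$$w\,dw=R(a)(a\,dw+w\,da),$$
so $dw/da\ge R(a)$. On $[0,a_*]$ the function $R$ is concave and falls from $\zeta$ to $0$. Hence $w_*\ge a_*\zeta/2$.

Expand the even part of the first integrand in (4) in powers of $\sigma_*$, and integrate term by term. Together with $R(a_*)=0$, this gives
$$\kappa=\frac{2w_*}{\sqrt\pi}\sum_{n\ge0}\frac{1-2^{1/2-n}}{2n-1}\,\frac{a_*^{2n}}{n!},\qquad\zeta=\frac{a_*}{\sqrt\pi}\sum_{n\ge0}\frac1{2n+1}\,\frac{a_*^{2n}}{n!}.$$
Each coefficient in the first sum is at least $\sqrt2-1$ times the matching coefficient in the second. Therefore
$$\kappa\ge2(\sqrt2-1)\,w_*\zeta/a_*\ge(\sqrt2-1)\zeta^2 .$$
Also $\kappa'=e^{a_*^2}/(\sqrt\pi w_*)$, and $a_*\to0$ as $\zeta\to0$. This gives the limit of $\kappa\kappa'$ quoted after Theorem 2.4. ∎

## B Edge of stability and schedules

### B.1 Proof of Theorem 2.3

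By definition, $\eta\rho_c\lambda_c^2=2$. For $\rho=\tau\rho_c$ and $\eta\to0$, we have $\rho\to\infty$ and $\eta(1+\rho)^2\to0$. Theorem 2.2 gives
$$\Lambda_\perp/\lambda_c\to\tau,\qquad\Lambda_\parallel\to0,\qquad\eta\Lambda_\perp(1+\rho\Lambda_\perp)\to2\tau^3 .$$
The finite-time claim follows from Theorem 2.1. For $\tau<1$, the convergence part of Theorem 2.2 applies.

For optimality, let $\tau_0=(1+\epsilon)^{-2}$. If $\rho\ge\tau_0\rho_c$, the stability inequality alone gives
$$\lambda_{\max}\le\sqrt{2/(\eta\rho)}\le(1+\epsilon)\lambda_c .$$

For $\rho\le\tau_0\rho_c$, combine the large-radius limit with the bound on $\Lambda_\perp$ for bounded $\rho$. This gives $\Lambda_\perp\le(\tau_0+o(1))\lambda_c$ uniformly as $\eta\to0$. Then $\eta\Lambda_\perp(1+\rho\Lambda_\perp)\le2\tau_0^3+o(1)<2$. Theorem 2.2 applies, and whp the limit has $\lambda_{\max}\le\lambda_c$. ∎

### B.2 Proof of Theorem 2.4

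Drop the index $t$. Since $1=j-qx$, Cauchy–Schwarz gives $j^2+a^2x^2\ge a^2/(a^2+q^2)$ for every $a>0$. The right side has average $a(\sqrt{a^2+4}-a)/2$. Hence $\lambda^\parallel+a^2\lambda^\perp\ge a$. Taking $a=1/(2\lambda^\perp)$ proves the product bound.

Now suppose the steps are regular. Each $f_i$ is positive, and it is concave because $h_ib_i=\eta_i\rho_ir_ir_i^+\ge0$. So $\log j$ is concave and vanishes at $0$, which makes $(\log j)/q$ nonincreasing.

Write $\bar x=\bar x_s$ and set
$$\Delta=\frac{j^2-e^{2sq}}{2q}=e^{sq}(x-\bar x)+\frac q2(x-\bar x)^2 .$$
The two residuals are equal, so $\langle\Delta\rangle=0$. The sign of $\Delta$ is that of $(\log j)/q-s$. There is therefore a point $q_*$ with $\Delta\ge0$ to its left and $\Delta\le0$ to its right. As in Chebyshev's integral inequality, every nonincreasing $\phi$ satisfies
$$\langle\phi\Delta\rangle=\langle(\phi-\phi(q_*))\Delta\rangle\ge0 .$$

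The choice $\phi=-q$ gives $\lambda^\parallel\le\langle e^{2sq}\rangle$. Next take $\phi=e^{-sq}\bar x=\int_0^se^{-uq}\,du$, which is nonincreasing in $q$ for either sign of $s$. Since $1-q\phi=e^{-sq}$,
$$x^2-\bar x^2=2\phi\Delta+e^{-sq}(x-\bar x)^2 .$$
Averaging proves the bound on $\lambda^\perp$. ∎

## C Proportional limit

We first show that the final sharpness is determined by the final norm. We then compare the two norms.

### C.1 Small adaptive perturbations create no outlier

Small low-rank perturbations that are independent of a Gaussian matrix do not move its top singular value (Benaych-Georges and Nadakuditi, 2012). We need a version for perturbations computed from the matrix.

We use Gaussian conditioning in the manner of Bolthausen (2014). After adaptively chosen linear measurements of an isotropic Gaussian, its component orthogonal to the measured directions is conditionally distributed as that of a fresh copy.

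We also use the Chevet–Gordon inequality (Gordon, 1985). If $A\subset\mathbb R^D$ and $B\subset\mathbb R^P$ lie on centered spheres of radii $r_A$ and $r_B$, then
$$\mathbb E\sup_{u\in A,\,v\in B}u^\top Gv\le\big(r_BW(A)+r_AW(B)\big)/\sqrt P .$$
Here $W(A)=\mathbb E\sup_{u\in A}g\cdot u$ for a standard Gaussian vector $g$.

**Lemma C.1.** *Fix $n$. Let $E$ have rank at most $n$. Suppose it is computed from $n$ adaptive products $Gv$ or $G^\top u$, in a fixed order of sides, and from randomness independent of $G$. If whp $\|E\|\le\sqrt\gamma/(3n+1)^2$, then $\|G+E\|\to1+\sqrt\gamma$ in probability.*

*Proof.* By interlacing, $\|G+E\|$ is at least the $(n+1)$st singular value of $G$. This tends to $1+\sqrt\gamma$, which gives the lower bound.

For the upper bound, also query bases of the row and column spaces of $E$. After padding and orthonormalizing, we have $m=3n$ orthonormal queries $p_k$, viewed in $\mathbb R^D\oplus\mathbb R^P$. Let $U$ and $V$ be the spans of the left and right queries, with projectors $\Pi_U,\Pi_V$. Then $E=\Pi_UE\Pi_V$.

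Project the answer to query $k$ off the earlier queries on the opposite side. The result is conditionally Gaussian. Its norm tends to $\sqrt\gamma$ for a right query and to $1$ for a left query, and it is asymptotically orthogonal to all earlier vectors.

Gram–Schmidt therefore gives orthonormal vectors $\xi_k$, with $\xi_k\perp p_i$ for $i\le k$, such that in operator norm
$$G=\sqrt\gamma\sum_{k\text{ right}}\xi_kp_k^\top+\sum_{k\text{ left}}p_k\xi_k^\top+\Pi_U^\perp G'\Pi_V^\perp+o(1).$$
Here $G'$ is a copy of $G$ independent of the queries and answers.

Let $S$ be the span of all the $p_k$ and $\xi_k$. For unit vectors $u,v$, put $u'=\Pi_U^\perp u$ and $v'=\Pi_V^\perp v$. Let $u'',v''$ be the components of $u,v$ orthogonal to $S$. Uniformly in $u,v$,
$$u'^\top G'v'\le\sqrt\gamma\,\|u''\|\|v'\|+\|u'\|\|v''\|+o(1).\tag{12}$$
Indeed, fix the components of $u',v'$ in $S$ and the lengths $\|u''\|,\|v''\|$. The two resulting sets have widths at most $\|u''\|\sqrt D$ and $\|v''\|\sqrt P$, so Chevet–Gordon bounds the expected supremum by the right side of (12). The fixed data range over a compact set of bounded dimension. Gaussian concentration and a finite net then give uniformity.

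Let $y=\Pi_S(u,v)$, $a_k=p_k\cdot y$ and $b_k=\xi_k\cdot y$. Then $u^\top Gv\le\sqrt\gamma X_R+X_L+o(1)$, where
$$X_R=\sum_{k\text{ right}}a_kb_k+\|v'\|\|u''\|,\qquad X_L=\sum_{k\text{ left}}a_kb_k+\|u'\|\|v''\| .$$
Both are at most $1$ by Cauchy–Schwarz. We also have
$$\|u'\|^2+\|v'\|^2=2-\sum_k a_k^2,\qquad\|u''\|^2+\|v''\|^2=2-\|y\|^2 .$$
With $N=\sum_k\xi_kp_k^\top$, the arithmetic–geometric mean inequality gives
$$2-X_R-X_L\ge\tfrac12\Big(\|y\|^2+\sum_k a_k^2-2\sum_k a_kb_k\Big)=\tfrac12\|y-Ny\|^2 .$$

The matrix $N$ has norm at most $1$. Also $N^{m+1}=0$, because $p_i\cdot\xi_k=0$ for $i\le k$. Hence $\|y\|\le(m+1)\|y-Ny\|$, and
$$u^\top Gv\le1+\sqrt\gamma-\frac{\sqrt\gamma\,\|y\|^2}{2(m+1)^2}+o(1).$$
Finally $u^\top Ev\le\|E\|\,\|\Pi_Uu\|\,\|\Pi_Vv\|\le\frac12\|E\|\|y\|^2$. The negative term absorbs this. ∎

### C.2 Proof of Theorem 2.5

Constants now depend only on $\gamma,\eta,\rho$. For small $\zeta$, whp Lemma A.1 applies at time $0$ to both algorithms. They converge to zero loss, with $\|z_t\|\le\zeta e^{-ct}$ and $\|\theta_t\|\le C\zeta$.

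**Sharpness is determined by the norm.** Consider either algorithm. Choose $T=O(\log(1/\zeta))$ so that $\|\theta_T-\theta_\infty\|\le\zeta^6$. Reveal the model through the following queries, whose left and right spans we call $U$ and $V$:

- A left query $u$ reveals $G^\top u$ and $Q[u]$.
- A right query $v$ reveals $Gv$, and $Q(v,v')$ for all $v'$ in the span of the right queries so far, including $v$.

Four queries compute one step of (1). Add a right query at $\theta_T$, for a total of $n=4T+1$.

Given the answers, $\Pi_U^\perp G\Pi_V^\perp$ and $\Pi_U^\perp Q(\theta_T,\cdot)\Pi_V^\perp$ are independent blocks of independent centered Gaussians. Their variances are $1/P$ and $\|\theta_T\|^2/P$. The remaining blocks of both matrices are known.

Put $\omega=\sqrt{1+\|\theta_T\|^2}$. Jointly with the answers, $J(\theta_T)/\omega$ then has the same law as $G+E$, where
$$E=Y-\Pi_U^\perp Y\Pi_V^\perp,\qquad Y=J(\theta_T)/\omega-G .$$
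The matrix $E$ is a function of the answers, has rank at most $n$, and whp has norm at most $C\zeta$. Since $n=O(\log(1/\zeta))$, Lemma C.1 applies for small $\zeta$, with $Q$ as the independent randomness. Hence $\|J(\theta_T)\|/\omega\to1+\sqrt\gamma$, and whp
$$\lambda_{\max}(\theta_\infty)=\lambda_+\big(1+\|\theta_\infty\|^2\big)+O(\zeta^5).\tag{13}$$

**Comparison with the linear model.** Use bars for the iterates when $Q=0$. Write $K_0=GG^\top$ and $z_t^+=z(\theta_t^+)$. Both linear runs converge to $\bar\theta=-G^\top K_0^{-1}z_0$, and
$$\bar z_t^+=(I+\rho K_0)\big(I-\eta K_0(I+\rho K_0)\big)^tz_0,\qquad\bar\theta_t^+-\bar\theta=G^\top K_0^{-1}\bar z_t^+ .$$
Replacing $J_t$ by $G$ in (6) costs $O(\zeta\|z_t\|)$ per step. The linear map is a strict contraction, so summing these errors gives, with a smaller $c$,
$$\|z_t^+-\bar z_t^+\|\le C\zeta^2e^{-ct},\qquad\|\theta_t^+-\bar\theta_t^+\|\le C\zeta^2 .\tag{14}$$

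**The two norms.** Let $\theta^S$ and $\theta^G$ be the limits of SAM and GD. Their midpoint is $\theta_m=\bar\theta+O(\zeta^2)$. Let $\Pi_m$ and $\Pi_0$ project onto $\ker J(\theta_m)$ and $\ker G$. Since $\lambda_->0$, we have $\|\Pi_m-\Pi_0\|\le C\zeta$.

Because $z$ is quadratic,
$$0=z(\theta^S)-z(\theta^G)=J(\theta_m)(\theta^S-\theta^G).$$
The two limits thus have the same component orthogonal to $\ker J(\theta_m)$, and
$$\|\theta^S\|^2-\|\theta^G\|^2=\|\Pi_m\theta^S\|^2-\|\Pi_m\theta^G\|^2 .\tag{15}$$

Sum the updates (1), and use $\Pi_mJ(\theta_m)^\top=0$ and (14). This gives
$$\Pi_m\theta^S=-\eta\,\Pi_m\sum_tQ[z_t^+](\theta_t^+-\theta_m)=-\Pi_0\sum_\alpha Q_\alpha M_\alpha+O(\zeta^3).$$
Here the $M_\alpha$ are the rows of $M=BK_0^{-1}G$, where $B=\eta\sum_t\bar z_t^+\bar z_t^{+\top}$.

These rows are independent of $Q$ and orthogonal to $\ker G$. Given $G$, the leading term is therefore a centered Gaussian with covariance $\|M\|_F^2\,\Pi_0/P$. Its squared norm is $(1-\gamma+o(1))\|M\|_F^2$.

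Work in an eigenbasis of $K_0$, and put $m_\alpha=\eta\lambda_\alpha(1+\rho\lambda_\alpha)\in(0,2)$. Summing the geometric series gives $B_{\alpha\beta}=z_{0\alpha}z_{0\beta}/d_{\alpha\beta}$, where
$$d_{\alpha\beta}=\frac{1-(1-m_\alpha)(1-m_\beta)}{\eta(1+\rho\lambda_\alpha)(1+\rho\lambda_\beta)}=\frac{\lambda_\alpha}{1+\rho\lambda_\beta}+\frac{\lambda_\beta}{1+\rho\lambda_\alpha}-\eta\lambda_\alpha\lambda_\beta .\tag{16}$$
By rotation invariance, the spectral measure of $K_0$ at $z_0/\zeta$ tends to $\nu$ in probability. Thus
$$\|M\|_F^2=\sum_{\alpha,\beta}B_{\alpha\beta}^2/\lambda_\beta\to\zeta^4\Psi(\rho),$$
and whp $\|\Pi_m\theta^S\|^2=(1-\gamma)\Psi(\rho)\zeta^4+O(\zeta^5)$. The same calculation with $\rho=0$ applies to $\theta^G$. Substituting into (15) and (13) proves the stated estimate.

The first expression in (16) is positive, and the second is strictly decreasing in $\rho$. Hence $\Psi(\rho)>\Psi(0)$. ∎
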